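# A Square-Root Threshold for Re-Crediting Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Zhang showed that *counterfactual credit attribution* (CCA) does not compose: the union of the per-token credit sets of a CCA next-token predictor can violate CCA. We ask whether the union is to blame. If the distribution of the text must stay the same, how many documents does the best $(\varepsilon',\delta)$-CCA rule have to credit?

For $\varepsilon$-CCA predictors with a fixed number of tokens and of credits per token, the answer jumps at $\varepsilon\approx\sqrt\delta$. When $\varepsilon$ exceeds a large constant times $\sqrt\delta$, there is a two-token model, crediting one document per output, for which every rule must credit 99% of the dataset. When $\varepsilon\le\sqrt\delta/\mathrm{polylog}(1/\delta)$, every model can be repaired with $\widetilde O(1/\delta)$ credits, whatever the size of the dataset. This number is optimal up to logarithmic factors.

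## 1 Introduction

A bibliography is part of the work it accompanies. A source that changes which other sources are cited has changed the work, even if it barely affects the prose. So each citation can create the need for more. This paper asks when that regress stops.

**Counterfactual credit attribution.** Livni, Moran, Nissim and Pabbaraju [LMNP24] study algorithms that return an output together with a set $C$ of credited documents. Their condition, CCA, compares two distributions for each document $s$: the result conditioned on $s\notin C$, and the result with $s$ deleted. These must be close in the sense of differential privacy (DP). The comparison includes $C$ itself.

Cohen and Zhang [CZ26] apply CCA to autoregressive models. They show that running a CCA next-token predictor and returning the union of its credits can fail to be CCA. They also show that optimally adding credit to a black-box model can take exponentially many queries when $\delta=0$. Both constructions have a single document, so in both, one credit restores CCA. Neither shows whether composition is expensive.

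### 1.1 Our contributions

We keep the text of the rollout and allow any rule for the credit set. We call this *re-crediting*. The rule may know the predictor completely and use unlimited computation. Its cost is the expected number of documents credited. Throughout, $\varepsilon$ is the parameter of the predictor, $(\varepsilon',\delta)$ is the target guarantee, and $n$ is the size of the dataset.

**Re-crediting can require almost everything.** Crediting all $n$ documents is always valid. A short output with few credits per token ought to need far fewer.

> *Q1: Can the rollout of a CCA predictor always be re-credited cheaply?*

It cannot, even with two tokens.

**Theorem (4.1, informal).** *For every $\varepsilon'$ there is a constant $c$ such that the following holds whenever $c\sqrt\delta\le\varepsilon\le1$ and $n$ is large. Some $\varepsilon$-CCA predictor generates two tokens and credits one document, yet every $(\varepsilon',\delta)$-CCA re-crediting of it credits $0.99n$ documents in the worst case.*

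For example, $\varepsilon$ can be an arbitrarily small constant and $\varepsilon'$ an arbitrarily large one, with $\delta>0$ independent of $n$. Only $O(1/\delta)$ documents then have a significant effect on the text (Remark 3.6). The other credits are forced by the stability required of the credit set.

**Below the threshold, the size of the dataset is irrelevant.**

> *Q2: How stable must the predictor be for a bounded number of credits to suffice?*

The same square root answers this question.

**Theorem (5.1, informal).** *Fix $\varepsilon'>0$, the number of tokens, and the number of credits per token. If $\varepsilon\le\sqrt\delta/\mathrm{polylog}(1/\delta)$, then every $\varepsilon$-CCA predictor has an $(\varepsilon',\delta)$-CCA re-crediting of cost $\mathrm{polylog}(1/\delta)/\delta$.*

The rule keeps every per-token credit and adds an independently sampled list. About $1/\delta$ credits are necessary even when $\varepsilon=0$ (Proposition 3.4). The degree of the polylogarithms grows with the output length, and we do not determine the best dependence on that length.

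### 1.2 Other related work

Our lower bound uses the fingerprinting method [BUV14, DSSUV15]. The closest result is that of Steinke and Ullman [SU17], who show that privately selecting the top $q$ of $d$ columns requires $\Omega(\sqrt q\log d)$ rows. Our square root has the same origin. Their selection bound concerns short lists and a $\delta$ that vanishes with the dimensions. Here the list may contain 99% of the columns, $\delta$ is constant, and the algorithm may exempt 99% of the rows by crediting them. We handle this with a fingerprint designed for geometrically distributed scores.

Our upper bound draws on privacy amplification by subsampling [KLNRS11]. Subsampling has also been used to stabilize scores that can only increase under deletion [PAC26], as the probability of a $0$-CCA outcome does when an uncredited document is deleted. Turning a high-probability guarantee into a sure one by a rare non-private correction appears in [CLNSS23]. CCA conditions on events that may themselves be rare, so our correction also needs degree thresholds in the style of the sunflower method [ER60].

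## 2 Preliminaries

**Notation.** The data universe and the token vocabulary are finite. A dataset $S$ is a subset of the universe, and $S-s$ means $S\setminus\{s\}$. We write $x=e^{\pm a}y$ for $e^{-a}y\le x\le e^ay$, and $x_+$ for $\max(x,0)$.

We write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. This relation is preserved by post-processing, and its parameters add over independent products [DR14, Theorem 3.16]. Moving each of $P$ and $Q$ by at most $\beta$ in total variation increases $\delta$ by at most $(1+e^\varepsilon)\beta$.

**CCA.** A *crediting algorithm* maps a dataset $S$ and a prompt to a random pair $(y,C)$ with $C\subseteq S$. It is *$(\varepsilon,\delta)$-CCA* [LMNP24, CZ26] if, for every prompt, every $S$ and every $s\in S$, one of the following holds:

- $s\in C$ with probability 1;
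- the law of $(y,C)$ on $S$, conditioned on $s\notin C$, is $\approx_{\varepsilon,\delta}$ its law on $S-s$.

We abbreviate $(\varepsilon,0)$-CCA to $\varepsilon$-CCA.

**Predictors and rollouts.** A *predictor* $M$ is a crediting algorithm whose output $y$ is one token. Its *rollout* repeatedly appends a sampled token to the prompt, until the end token $\bot$ appears. On prompts containing $\bot$, the predictor returns $(\bot,\emptyset)$.

Suppose $M$ is $\varepsilon$-CCA and credits $s$ with probability $c$ on $(S,\mathbf x)$. Then every outcome $o=(y,C)$ with $s\notin C$ satisfies
$$M(o\mid S,\mathbf x)=e^{\pm\varepsilon}(1-c)\,M(o\mid S-s,\mathbf x).\tag{2.1}$$
This includes the case $c=1$.

## 3 Re-Crediting a Rollout

**Definition 3.1.** A predictor is *$(k,T)$-bounded* if each call credits at most $k$ documents, and any rollout that reaches call $T+1$ receives $(\bot,\emptyset)$ from it. We assume $k,T\ge1$ and write $K=kT$.

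**Definition 3.2.** An *$(\varepsilon',\delta)$-re-crediting* of $M$ is an $(\varepsilon',\delta)$-CCA algorithm whose text has the same law as the text of the rollout of $M$, for every dataset and prompt. Its *cost* on a dataset and prompt is $\mathbb E|C|$.

In the terminology of [CZ26], a re-crediting is a CCA augmentation of the rollout's text.

**Lemma 3.3.** *Fix a prompt. If some event about the text has probability $0$ on $S$ and more than $\delta$ on $S-s$, then every $(\varepsilon',\delta)$-re-crediting credits $s$ with probability 1 on $S$.*

*Proof.* Otherwise we may condition on $s\notin C$. The event still has probability $0$, so CCA bounds its probability on $S-s$ by $\delta$. ∎

**Proposition 3.4.** *Let $1\le m\le n$ and $m\delta<1$. There is a $(1,2)$-bounded $0$-CCA predictor all of whose $(\varepsilon',\delta)$-re-creditings cost at least $m$ on some dataset of size $n$.*

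*Proof.* The universe is $[n]$. The first token is a uniform $j\in[m]$. The second reports whether $j\in S$, and credits $j$ if so. Both steps are $0$-CCA. For each $j\le m$, apply Lemma 3.3 to $S=[n]$ and the text "$j$, no". ∎

In particular, $\delta=0$ can force every document to be credited. From now on $\delta>0$.

The *trace* of a rollout is the sequence of its first $T$ outcomes, padded with $(\bot,\emptyset)$. It determines the text and the per-token credits. A rarely credited document has little effect on the trace.

**Lemma 3.5.** *Let $M$ be $\varepsilon$-CCA and $(k,T)$-bounded, and fix a prompt. Let $P$ and $P'$ be the laws of the trace on $S$ and on $S-s$. Let $\pi_s$ be the probability under $P$ that some step credits $s$. Then $P\approx_{\varepsilon T,\;e^{\varepsilon T}\pi_s}P'$.*

The proof is in Appendix A.

**Remark 3.6 (Stabilizing the text alone is easy).** Since $\sum_s\pi_s\le K$, at most $Ke^{\varepsilon T}/\delta$ documents have $\pi_s>\delta e^{-\varepsilon T}$. Deleting any other document leaves the text $(\varepsilon T,\delta)$-close. Crediting exactly these frequent documents would therefore suffice if the credit set did not have to be stable too.

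## 4 Above the Threshold

This section shows that crediting everything can be nearly optimal.

**Theorem 4.1.** *Let $T\ge2$ be even, $0<\varepsilon\le1$, $\varepsilon'\ge0$ and $0<\eta<1$. Suppose*
$$0<\delta\le10^{-8}\,\eta^3\min\Big\{1,\ \frac{T\varepsilon^2}{1+\varepsilon'}\Big\}.$$
*For all sufficiently large $n$, there is a $(1,T)$-bounded $\varepsilon$-CCA predictor for which every $(\varepsilon',\delta)$-re-crediting costs more than $(1-\eta)n$ on the empty prompt and some dataset of size $n$.*

The predictor privately selects a label and then looks it up. About $T/\delta$ labels are selected often enough that Lemma 3.3 forces their documents to be credited. We show that any set which contains these labels, and omits a constant fraction of all labels, carries the fingerprint of nearly every document. In particular, it carries the fingerprints of documents that it omits.

§4.1 gives the construction, §4.2 defines the fingerprint, and §4.3 proves the theorem. The supporting lemmas are proved in Appendix B.

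### 4.1 Construction of the hard family

Put $r=e^{-\varepsilon/2}$ and $\theta=1-r$, so that $r>0.6$ and $\theta\ge\varepsilon/3$. Let $n>T/(48\delta)$, and let $h$ be the least integer for which $q:=nr^h\le T/(48\delta)$. Then $h\ge1$ and $q\ge T/(80\delta)$. The hypothesis on $\delta$ gives
$$q\ge\frac{10^6}{\eta^3},\qquad \kappa:=\frac{\eta^2\theta^2q}{6144}\ge\frac{16(1+\varepsilon')}{\eta}.\tag{4.1}$$

A document is a pair $(i,v)$ with *label* $i\in[n]$ and vector $v\in\{0,1\}^n$. The vocabulary is $[n]\cup\{\mathsf{yes},\mathsf{no},\bot\}$. For an offset $w\in\mathbb Z^n$, define scores and weights by
$$Y_j(S)=w_j+\sum_{(i,v)\in S}v_j,\qquad \varphi(y)=r^{2(h-y)_+}.$$
On a prompt of length less than $T$ that does not contain $\bot$, the predictor $M_w$ acts as follows.

- **Select.** If the length is even, it outputs $j\in[n]$ with probability proportional to $\varphi(Y_j(S))$ and credits nothing.
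- **Look up.** If the length is odd and the last token is $j\in[n]$, it checks whether $S$ has a document labeled $j$. If so, it outputs $\mathsf{yes}$ and credits the lexicographically first such document. Otherwise it outputs $\mathsf{no}$ and credits nothing.

In all other cases it returns $(\bot,\emptyset)$.

Selection is an exponential mechanism [MT07]. Deleting a document multiplies each weight by a number in $[r^2,1]$, and hence each probability by $e^{\pm\varepsilon}$. A lookup is unchanged by deleting an uncredited document. So $M_w$ is $\varepsilon$-CCA and $(1,T)$-bounded.

**A random instance.** Independently draw $Y_1,\dots,Y_n$ with $\Pr[Y_j=y]=\theta r^y$ for integers $y\ge0$, and uniform vectors $v_1,\dots,v_n\in\{0,1\}^n$. Set
$$s_i=(i,v_i),\qquad S=\{s_1,\dots,s_n\},\qquad w=Y-\sum_iv_i.$$
The scores of $M_w$ on $S$ are then exactly $Y$. Let $J=\{j:Y_j\ge h\}$. Call $Y$ *typical* if
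$$\sum_j\varphi(Y_j)\le4q\qquad\text{and}\qquad|J|\ge(1-\eta/4)q.$$

**Lemma 4.2.** *$Y$ is typical with probability at least $1-\eta/8$. If it is typical, every $(\varepsilon',\delta)$-re-crediting of $M_w$ credits all of $\{s_j:j\in J\}$ with probability 1, on $S$ and the empty prompt.*

### 4.2 The fingerprint

For integers $y\ge0$, define
$$\Gamma(y)=\min\{1,r^{y-h}\}-r^y,\qquad g(y,1)=\frac{2\Gamma(y)}{\theta r^y},\qquad g(y,0)=-\frac{2\Gamma(y+1)}{\theta r^y}.$$
The fingerprint of document $i$ on a set of labels $H\subseteq[n]$ is
$$Z_i(H)=\frac1n\sum_{j\in H}g(Y_j,v_{ij}).$$

The function $g$ is chosen for its two conditional means. Given the scores on $S$, its mean detects membership in $J$. Given the scores on $S-s_i$, its mean is zero.

**Lemma 4.3.** *For all $i,j\in[n]$:*

1. $\mathbb E[g(Y_j,v_{ij})\mid Y_j]=(n/q)\mathbf 1[j\in J]-1$.
2. $\mathbb E[g(Y_j,v_{ij})\mid Y_j-v_{ij}]=0$.
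3. $|g(Y_j,v_{ij})|/n\le2\sqrt{\varphi(Y_j)}/(\theta q)$.

These properties give the two halves of a tracing argument.

**Lemma 4.4.** *Fix a typical $Y$. With probability at least $1-e^{-n}$ over the vectors, every $H\supseteq J$ with $|H|\le(1-\eta/2)n$ satisfies $Z_i(H)\ge\eta/8$ for all but at most $\eta n/2$ indices $i$.*

**Lemma 4.5.** *Fix $i$, and let $H'\subseteq[n]$ be any randomized function of $(w,S-s_i)$. Then*
$$\Pr[Y\text{ is typical and }Z_i(H')\ge\eta/8]\le e^{-\kappa}.$$

### 4.3 Proving Theorem 4.1

Suppose that every $M_w$ has an $(\varepsilon',\delta)$-re-crediting $G_w$ of cost at most $(1-\eta)n$ on the empty prompt and all datasets of size $n$. Draw the random instance and an independent uniform $i\in[n]$. Let $H$ and $H'$ be the sets of labels credited by $G_w$ on $S$ and on $S-s_i$. We bound
$$p^*=\Pr[Y\text{ is typical},\ i\notin H,\ Z_i(H)\ge\eta/8]$$
from both sides.

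Suppose $Y$ is typical and the conclusion of Lemma 4.4 holds. By Lemma 4.2, $H\supseteq J$. The fraction of indices $i$ with $i\notin H$ and $Z_i(H)\ge\eta/8$ is then at least $1-|H|/n-\eta/2$. (If $|H|>(1-\eta/2)n$, this is trivial.) Since $\mathbb E[1-|H|/n]\ge\eta$, for large $n$ we get
$$p^*\ge\eta-\eta/2-\eta/8-e^{-n}\ge\eta/4.$$

On the other hand, once the instance and $i$ are fixed, $Z_i$ is a fixed function of the credit set. So CCA gives
$$\Pr[i\notin H,\ Z_i(H)\ge\eta/8]\le e^{\varepsilon'}\Pr[Z_i(H')\ge\eta/8]+\delta,$$
with probabilities over the coins of $G_w$. The left side is zero if $s_i$ is always credited. Multiply by the indicator that $Y$ is typical and take expectations. Lemma 4.5 and (4.1) yield
$$p^*\le e^{\varepsilon'-\kappa}+\delta\le e^{-16/\eta}+\delta\le\eta/16+\delta<\eta/4,$$
a contradiction. ∎

**Remark 4.6 (Binary tokens).** The vocabulary above grows with $n$. When $n$ is a power of two, one can instead spell each label bit by bit. The conditional probability of a bit is a ratio of sums of weights, so a deletion still changes it by a factor $e^{\pm\varepsilon}$. The same lower bound therefore holds for binary outputs of length $(T/2)(1+\log_2n)$.

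## 5 Below the Threshold

We now show that a slightly smaller $\varepsilon$ removes all dependence on $n$.

**Theorem 5.1.** *Let $0<\varepsilon'\le1$, $0<\delta<1$, $K=kT$ and $u=\lceil100K\ln(e/\delta)/\varepsilon'\rceil$. Suppose*
$$\varepsilon\le\sqrt\delta\,/\,u^{15K}.$$
*Then every $(k,T)$-bounded $\varepsilon$-CCA predictor has an $(\varepsilon',\delta)$-re-crediting of cost at most $u^{10K}/\delta$, on every dataset and prompt.*

By Lemma 3.5, it is enough to find a random list that is itself CCA and always contains the frequently credited documents. One might collect the credits of about $1/\delta$ independent rollouts. This meets two obstacles.

First, deleting $s$ may bring out substitutes for $s$, whose presence in the list reveals the deletion. We make each extra rollout ignore most documents, so that the substitutes appear almost as often when $s$ is present.

Second, frequent documents must be listed with probability exactly 1. We add them explicitly, in such a way that the addition rarely changes the list, even after conditioning on $s$ being uncredited.

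§5.1 gives the construction and §5.2 proves the theorem. The supporting lemmas are proved in Appendix C.

### 5.1 Construction of the credit rule

Fix the initial prompt, and set
$$L=u^2,\quad p=u^{-6},\quad d=2Lp^{-k},\quad\lambda=u^{6K+3}/\delta,\quad\beta=\delta/100.$$

> **Algorithm 1: $\mathrm{Thin}(S,\mathbf x)$**
> 1. Put each document of $S$ in a set $D$ independently with probability $1-p$. Set $R=\emptyset$.
> 2. Repeat $d$ times: draw $(y,C)\sim M(S\setminus R,\mathbf x)$. If $C\cap D=\emptyset$, return $(y,C)$. Otherwise add $C\cap D$ to $R$.
> 3. Return $\mathsf{fail}$.

A *probe* is a $T$-step rollout of Thin, with fresh randomness at each step. A failure appends $\bot$ and adds no credit. The *credit set* of a probe is the union of the credits returned at its steps. It has size at most $K$. For $A\subseteq S$, let
$$\deg_S(A)=\lambda\Pr[\text{the credit set of a probe on }S\text{ contains }A].$$
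Call $A$ *heavy* if $1\le|A|\le K$ and
$$\deg_S(A)\ge(K+1-|A|)L.$$
Let $F(S)$ be the union of the heavy sets.

> **Algorithm 2: the re-crediting**
> 1. Run the rollout of $M$ on $S$. Let $\mathbf y$ be its text and $C_0$ the union of its credits.
> 2. Independently run a $\mathrm{Poisson}(\lambda)$ number of probes on $S$. Let $V$ be the union of their credit sets.
> 3. Set $H=V\cup F(S)$ and return $(\mathbf y,\ C_0\cup H)$.

The first lemma describes the documents outside $F(S)$. Its last part is the reason that larger sets have lower thresholds.

**Lemma 5.2.** *For every $S$, $\Pr[H\ne V]\le\beta$. If $s\in S\setminus F(S)$, then*
$$\deg_S(\{s\})<KL,\qquad\pi_s\le\beta,\qquad\Pr[H\ne V\mid s\notin H]\le\beta.$$

The second says that the added list is stable.

**Lemma 5.3.** *If $s\in S\setminus F(S)$, the law of $H$ on $S$ conditioned on $s\notin H$ is $\approx_{\varepsilon'/2,\,7\beta}$ the law of $H$ on $S-s$.*

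### 5.2 Proving Theorem 5.1

Algorithm 2 preserves the text. The singleton degrees sum to at most $K\lambda$, and each member of $F(S)$ has singleton degree at least $L$. So the cost is at most
$$K+K\lambda+K\lambda/L\le3K\lambda\le u^{10K}/\delta.$$

Fix $s\in S$. If $s\in F(S)$, it is always credited. Otherwise, condition on $s\notin C_0\cup H$. This conditions the trace on $s\notin C_0$ and the list on $s\notin H$, and leaves them independent.

By Lemma 5.2, $\pi_s\le\beta$. Since $\varepsilon T\le\varepsilon'/2$, Lemma 3.5 shows that the unconditioned trace is $(\varepsilon'/2,2\beta)$-close to the trace on $S-s$. Conditioning moves it by at most $\beta$ in total variation, so the conditioned trace is $(\varepsilon'/2,5\beta)$-close. By Lemma 5.3, the conditioned list is $(\varepsilon'/2,7\beta)$-close to its counterpart.

The pair is therefore $(\varepsilon',12\beta)$-close to the pair on $S-s$. The output is a function of the pair, and $12\beta\le\delta$. ∎

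**Remark 5.4 (Sampling).** Computing $F(S)$ requires exact probabilities, and we do not claim that it is efficient. Omitting it changes the output by at most $\delta/100$ in total variation. What remains makes $u^{O(K)}/\delta$ sampling queries to $M$ in expectation. That sampler is close to a CCA algorithm, although it need not be CCA itself.

### 5.3 The threshold

Let $B(n)$ be the worst-case cost of the best $(\varepsilon',\delta)$-re-crediting on datasets of size at most $n$, maximized over $(k,T)$-bounded $\varepsilon$-CCA predictors.

**Corollary 5.5.** *Fix $k\ge1$, $T\ge2$, $0<\varepsilon'\le1$ and $\gamma\ge0$. Let $\varepsilon=\delta^\gamma$, with $\delta$ sufficiently small.*

- *If $\gamma>1/2$, then $B(n)=\widetilde\Theta(1/\delta)$, uniformly over $n\ge1/\delta$.*
- *If $\gamma<1/2$, then $\liminf_{n\to\infty}B(n)/n\ge1-O(\delta^{(1-2\gamma)/3})$.*

*Proof.* The first part combines Theorem 5.1 and Proposition 3.4. For the second, apply Theorem 4.1 with two tokens and $\eta=(10^8\delta/\varepsilon^2)^{1/3}$. ∎

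## 6 Discussion and Open Questions

**Long outputs.** For constant $\varepsilon'$ and small $\delta$, Theorem 4.1 shows that cheap re-crediting of all predictors requires $\varepsilon=O(\sqrt{\delta/T})$. Up to logarithms, this is the budget that advanced composition for DP assigns to each of $T/\delta$ tokens. Theorem 5.1 loses a further factor $u^{O(kT)}$.

*Question:* Can the factors $u^{O(kT)}$ be replaced by polynomials in $u$?

**Approximate predictors.** The lower bound applies a fortiori to predictors that have an additive error of their own. The upper bound uses the pointwise relation (2.1).

*Question:* How much additive error per token is compatible with a cost independent of $n$?

**What should be stable?** In the hard family, stability of the text costs $O(1/\delta)$ credits for fixed $T$, while stability of the text and credits together costs almost $n$. Dropping the second requirement has a price, since an uncredited document could then decide who else is credited.

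*Question:* Is there an intermediate requirement that limits this influence and can be met cheaply whenever $\varepsilon T\ll\varepsilon'$?

## A Deferred proofs from Section 3

We prove a more general statement, which is used again in Appendix C. Its first part is the chain-rule calculation behind the composition lower bound of [CZ26].

Consider two $T$-step processes with laws $P$ and $P'$. At step $t$, both draw an auxiliary value $D_t$ from the same distribution, independently of the past. They then draw an outcome $o_t$ from $P(\cdot\mid\sigma_t)$ or $P'(\cdot\mid\sigma_t)$ respectively, where $\sigma_t=(D_1,o_1,\dots,o_{t-1},D_t)$. Some outcomes are *marked*. Let $c(\sigma_t)$ be the probability of a marked outcome under $P(\cdot\mid\sigma_t)$.

**Lemma A.1.** *Let $\Omega$ be a set of traces without marked outcomes, along each of which*
$$P(o_t\mid\sigma_t)=e^{\pm a}(1-c(\sigma_t))P'(o_t\mid\sigma_t)\quad\text{for all }t.$$
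*Put $\rho(\omega)=\prod_t(1-c(\sigma_t))$. Then $P(\omega)=e^{\pm aT}\rho(\omega)P'(\omega)$ for $\omega\in\Omega$, and*
$$\sum_{\omega\in\Omega}P'(\omega)(1-\rho(\omega))\le e^{aT}P(\text{some outcome is marked}).$$

*Proof.* The first claim follows by multiplying over the steps. For the second, write
$$1-\rho(\omega)=\sum_tc(\sigma_t)\prod_{j<t}(1-c(\sigma_j)).$$
Term $t$ depends only on $\sigma_t$. So its total contribution is at most
$$\sum_{\sigma_t}P'(\sigma_t)\,c(\sigma_t)\prod_{j<t}(1-c(\sigma_j))\le e^{aT}\sum_{\sigma_t}P(\sigma_t)\,c(\sigma_t),$$
where the sums run over prefixes of traces in $\Omega$. The last sum is at most the probability under $P$ that the first mark occurs at step $t$. Now sum over $t$. ∎

**Proof of Lemma 3.5.** Take trivial auxiliary values, mark the outcomes that credit $s$, and let $\Omega$ consist of all unmarked traces. By (2.1), Lemma A.1 applies with $a=\varepsilon$. We have $P(\Omega)=1-\pi_s$ and $P'(\Omega)=1$. For any event $E$, the bound $\rho\le1$ gives $P(E)\le e^{\varepsilon T}P'(E)+\pi_s$. Conversely,
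$$P'(E)\le\sum_{E\cap\Omega}P'\rho+\sum_\Omega P'(1-\rho)\le e^{\varepsilon T}P(E)+e^{\varepsilon T}\pi_s.\qquad∎$$

## B Deferred proofs from Section 4

We use Hoeffding's inequality in the following form. If $X_j\in[-b_j,b_j]$ are independent and $\sum_jb_j^2\le48/(\theta^2q)$, then a deviation of $\sum_jX_j$ from its mean by at least $\eta/8$, in a given direction, has probability at most
$$\exp\Big(-\frac{(\eta/8)^2}{2\sum_jb_j^2}\Big)\le e^{-\kappa}.\tag{B.1}$$

### B.1 Proof of Lemma 4.2

We have $\Pr[Y_j\ge h]=r^h$ and
$$\mathbb E\,\varphi(Y_j)=r^h+\sum_{0\le y<h}\theta r^{2h-y}\le2r^h.$$
So $\sum_j\varphi(Y_j)$, a sum of independent terms in $[0,1]$, has mean and variance at most $2q$. Also $|J|$ has mean $q$ and variance at most $q$. By Chebyshev's inequality and (4.1), $Y$ is atypical with probability at most $1/(2q)+16/(\eta^2q)\le\eta/8$.

Let $Y$ be typical and $j\in J$. On $S$, a selection returns $j$ with probability at least $1/(4q)$. On $S-s_j$, each of the $T/2$ independent selections therefore returns $j$ with probability at least $e^{-\varepsilon}/(4q)>4\delta/T$. So the text contains $j$ followed by $\mathsf{no}$ with probability at least $1-e^{-2\delta}>\delta$. On $S$ this never happens. Apply Lemma 3.3. ∎

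### B.2 Proof of Lemma 4.3

(1) Given $Y_j=y$, the mean is $(\Gamma(y)-\Gamma(y+1))/(\theta r^y)$. This equals $-1$ for $y<h$, and $r^{-h}-1=n/q-1$ for $y\ge h$.

(2) For $y\ge0$, the event $Y_j-v_{ij}=y$ consists of the cases $(Y_j,v_{ij})=(y,0)$ and $(y+1,1)$. Their probabilities are $\theta r^y/2$ and $\theta r^{y+1}/2$. They contribute $-\Gamma(y+1)$ and $+\Gamma(y+1)$ to the expectation, and these cancel. The event $Y_j-v_{ij}=-1$ consists of the case $(0,1)$, where $g=0$ because $\Gamma(0)=0$.

(3) Both $\Gamma(y)$ and $\Gamma(y+1)$ lie in $[0,\min\{1,r^{y-h}\}]$. Hence
$$|g(y,\cdot)|\le\frac2\theta\,r^{-\min(y,h)}=\frac2\theta\,r^{-h}\sqrt{\varphi(y)},$$
and $r^{-h}=n/q$. ∎

### B.3 Proof of Lemma 4.4

Fix a set $H$ as in the statement. By Lemma 4.3(1),
$$\mathbb E[Z_i(H)\mid Y]=\frac{|J|}q-\frac{|H|}n\ge\frac\eta4.$$
Given $Y$, the summands of $Z_i(H)$ are independent. By Lemma 4.3(3) and typicality, their squared bounds sum to at most $16/(\theta^2q)$. So (B.1) gives $\Pr[Z_i(H)<\eta/8\mid Y]\le e^{-\kappa}$.

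Given $Y$, these events are independent across $i$. More than $\eta n/2$ of them occur with probability at most $2^ne^{-\kappa\eta n/2}\le2^ne^{-8n}$. A union bound over $H$ gives $4^ne^{-8n}\le e^{-n}$. ∎

### B.4 Proof of Lemma 4.5

Let $Y'=Y-v_i$. Since $w=Y'-\sum_{m\ne i}v_m$, the pair $(w,S-s_i)$ is a function of $Y'$ and $(v_m)_{m\ne i}$. Condition on these variables and on $H'$. The pairs $(Y_j,v_{ij})$ remain independent across $j$, and each has its conditional law given $Y'_j$. By Lemma 4.3(2), $Z_i(H')$ is then a sum of independent terms of mean zero.

We have $\varphi(Y'_j)\le\varphi(Y_j)\le e^\varepsilon\varphi(Y'_j)\le3\varphi(Y'_j)$. If $\sum_j\varphi(Y'_j)>4q$, then $Y$ cannot be typical. Otherwise, Lemma 4.3(3) bounds term $j$ by $b_j=2\sqrt{3\varphi(Y'_j)}/(\theta q)$, and $\sum_jb_j^2\le48/(\theta^2q)$. Apply (B.1). ∎

## C Deferred proofs from Section 5

We first record some estimates. Since $u\ge100K$ and $u\ge100\ln(e/\delta)$, we have $L\ge2\ln(1/\delta)+20K\ln u$. Thus $e^{-L}\le\delta^2u^{-20K}$ and $\lambda e^{-L}\le\delta u^{-11K}$. It follows that
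$$2^K\lambda e^{-L}\le\beta,\qquad3T\lambda e^{-L}\le\beta.\tag{C.1}$$
Put $a=4\varepsilon kd+4e^{-L}$. The hypothesis on $\varepsilon$ gives $aT\le9K\sqrt\delta\,u^{2-9K}\le\sqrt\delta\,u^{3-9K}$. Hence
$$aT\le u^{-6},\qquad\lambda(aT)^2\le u^{-3}.\tag{C.2}$$
The last inequality is where $\sqrt\delta$ is needed.

We also use Poisson splitting: the numbers of probes falling in disjoint events are independent Poisson variables. In particular, conditioning on $s\notin V$ removes the probes that credit $s$ and leaves the law of the others unchanged.

### C.1 Proof of Lemma 5.2

The degrees of all sets sum to at most $2^K\lambda$, so at most $2^K\lambda$ sets are heavy. For each heavy set, the probability that no probe's credit set contains it is at most $e^{-L}$. By (C.1), $\Pr[H\ne V]\le\beta$.

Let $s\in S\setminus F(S)$. Then $\{s\}$ is not heavy, so $\deg_S(\{s\})<KL$. Thin returns any outcome $o$ on its first draw with probability at least $p^kM(o\mid S,\mathbf x)$. Multiplying along traces gives $\deg_S(\{s\})\ge\lambda p^K\pi_s=u^3\pi_s/\delta$. Hence $\pi_s\le K\delta/u\le\beta$.

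Now let $A$ be heavy. Then $s\notin A$, and $A\cup\{s\}$ is not heavy. So
$$\deg_S(A\cup\{s\})\le(K-|A|)L,$$
where for $|A|=K$ the left side is zero. The expected number of probes that credit all of $A$ but not $s$ is therefore
$$\deg_S(A)-\deg_S(A\cup\{s\})\ge L.$$
The events $s\notin H$ and $s\notin V$ coincide, and conditioning on them does not affect these probes. The same union bound completes the proof. ∎

### C.2 One step of a probe

Fix $S$, $s\in S$ and a prompt. In this subsection, $D$ denotes the part of Thin's random set that lies in $S-s$. It has the same law on $S$ and on $S-s$.

Let $N(\cdot\mid D)$ and $N'(\cdot\mid D)$ be the conditional output laws of Thin on these two datasets. Let $f$ and $f'$ be their failure probabilities. Let $c$ be the probability that $N(\cdot\mid D)$ credits $s$. Then $c\le p$, because $s$ can be credited only if it was left out of the random set. Call $D$ *good* if $f,f'\le e^{-L}$.

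**Lemma C.1.** *On either dataset, the probability that $D$ is not good or Thin fails is at most $3e^{-L}$. If $D$ is good, every outcome $o\ne\mathsf{fail}$ that does not credit $s$ satisfies*
$$N(o\mid D)=e^{\pm a}(1-c)N'(o\mid D).$$

*Proof.* Reveal whether a document is in Thin's random set only when a draw first credits it. Revealed members are removed before the next draw. So whatever the history, each draw is accepted with probability at least $p^k$. The unconditional failure probability is at most $(1-p^k)^d\le e^{-2L}$. Markov's inequality, applied to $f$ and $f'$, gives the first claim.

For the second claim, put $D^+=D\cup\{s\}$, and let $O$ be the set of outcomes of $M$ that credit nothing in $D^+$. Call a dataset $U$ *admissible* if $S\setminus D^+\subseteq U\subseteq S$ and $M(O\mid U)>0$. Let $\mu_U$ be the law of $M$ on $U$ conditioned on $O$.

If $U$ is admissible and $j\in U\cap D^+$, then $j$ is not always credited on $U$. By (2.1), $U-j$ is admissible and $\mu_U=e^{\pm2\varepsilon}\mu_{U-j}$. Now take admissible sets $U,U'$ that each omit at most $kd$ documents of $S$. Each reaches $U\cap U'$ by at most $kd$ such deletions, so
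$$\mu_U=e^{\pm4\varepsilon kd}\mu_{U'}.$$

Given $D$, on either $S$ or $S-s$, Thin queries only datasets that contain $S\setminus D^+$ and omit at most $1+k(d-1)\le kd$ documents of $S$. It accepts every draw that lies in $O$. So the restrictions of $N(\cdot\mid D)$ and $N'(\cdot\mid D)$ to $O$ are nonnegative combinations of the corresponding laws $\mu_U$. Their total masses are $1-c-f$ and $1-f'$. For good $D$ and $o\in O$, it follows that
$$N(o\mid D)=e^{\pm4\varepsilon kd}\,\frac{1-c-f}{1-f'}\,N'(o\mid D).$$
Since $c\le1/2$ and $f,f'\le e^{-L}$, the fraction is $e^{\pm4e^{-L}}(1-c)$. The remaining outcomes covered by the lemma credit a member of $D$, and have probability zero under both laws. ∎

### C.3 Comparing Poisson samples

For a vector $\alpha$ of positive numbers, let $\mathrm{Poi}(\alpha)$ be the law of independent Poisson counts with these means. The following is a standard moment bound on the privacy loss.

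**Lemma C.2.** *Let $\ell_\omega=\ln(\alpha_\omega/\alpha'_\omega)$. Suppose that $|\ell_\omega|\le1/u$ for all $\omega$, and that*
$$\sum_\omega\max(\alpha_\omega,\alpha'_\omega)\,\ell_\omega^2\le\frac1{2u^2}.$$
*Then $\mathrm{Poi}(\alpha)\approx_{\varepsilon'/2,\,\beta}\mathrm{Poi}(\alpha')$.*

*Proof.* The log-likelihood ratio at counts $(X_\omega)$ is $\Lambda=\sum_\omega(X_\omega\ell_\omega-\alpha_\omega+\alpha'_\omega)$. Under $\mathrm{Poi}(\alpha)$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\ln\mathbb Ee^{u\Lambda}=\sum_\omega\alpha_\omega\big[e^{u\ell_\omega}-1+u(e^{-\ell_\omega}-1)\big]\le(u^2+u)\sum_\omega\alpha_\omega\ell_\omega^2\le1.$$
So $\Pr[\Lambda>\varepsilon'/2]\le e^{1-u\varepsilon'/2}\le\beta$. This proves one direction, and the hypotheses are symmetric. ∎

### C.4 Proof of Lemma 5.3

Record a probe by its trace $\omega=(D_1,o_1,\dots,D_T,o_T)$, with $D_t\subseteq S-s$ as in §C.2. Let $Q$ and $Q'$ be its laws on $S$ and on $S-s$. Mark the outcomes that credit $s$. Let $\Omega$ be the set of traces with no mark and no failure, in which every $D_t$ is good for the prompt at step $t$.

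By Lemma C.1, Lemma A.1 applies. For $\omega\in\Omega$ it gives
$$Q(\omega)=e^{\pm aT}\rho(\omega)Q'(\omega),\qquad0\le1-\rho(\omega)\le pT.$$
Together with Lemma 5.2, it also gives
$$\lambda\sum_\Omega Q'(1-\rho)\le e^{aT}\deg_S(\{s\})\le2KL.\tag{C.3}$$

The laws $Q$ and $Q'$ vanish on the same traces of $\Omega$. Discard those traces, and put $\ell=\ln(Q/Q')$ on the rest. By (C.2),
$$|\ell|\le aT+2(1-\rho)\le1/u,\qquad\ell^2\le2(aT)^2+8pT(1-\rho).$$
In particular $Q\le2Q'$ on $\Omega$. Using (C.2), (C.3) and $u\ge100K$,
$$\lambda\sum_\Omega\max(Q,Q')\,\ell^2\le4\lambda(aT)^2+32pTKL\le\frac4{u^3}+\frac{32K^2}{u^4}\le\frac1{2u^2}.$$

Let $V_\Omega$ be the union of the credit sets of the probes whose traces lie in $\Omega$. On $S$, conditioned on $s\notin H$, the counts of these traces have law $\mathrm{Poi}(\lambda Q|_\Omega)$. On $S-s$ they have law $\mathrm{Poi}(\lambda Q'|_\Omega)$. By Lemma C.2, the two laws of $V_\Omega$ are $(\varepsilon'/2,\beta)$-close.

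It remains to replace $V_\Omega$ by $H$. Neither experiment contains a marked probe. In each, Lemma C.1 and (C.1) bound the expected number of probes outside $\Omega$ by $3T\lambda e^{-L}\le\beta$. In each, Lemma 5.2 gives $H=V$ except with probability $\beta$. So $H=V_\Omega$ except with probability $2\beta$, on both sides. The two laws of $H$ are therefore close with parameters $\varepsilon'/2$ and
$$\beta+2\beta(1+e^{\varepsilon'/2})\le7\beta.\qquad∎$$
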